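# Period Selection using Feedforward Spiking Neural Network: Exact Characterization and Undecidability of Memory Pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaky integrate-and-fire neuron transmits a periodic spike train only if the period lies below a cutoff. She, Dash and Mukhopadhyay (2022) use this property to bound the number of memory pathways in a feedforward spiking neural network (SNN). We ask which input periods a fixed feedforward network can transmit. Below its cutoff, a first-layer neuron divides the periods into infinitely many bands, one for each value of its response rate. We prove that the sets of bands selectable by a layered network with rational parameters are exactly the sets in Grzegorczyk's class $\mathcal E^1_*$. Identical neurons already suffice to transmit a train precisely when the response rate is prime. We also construct one feedforward network with a single adjustable weight for which the existence of a memory pathway is undecidable.

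## 1 INTRODUCTION

She et al. (2022) study a feedforward SNN through its response to a spike train of period $t_{in}$. Each neuron has a response rate $\gamma$, the number of input spikes it needs to fire, and a cutoff period $\omega_c$ beyond which it is silent. As $t_{in}$ varies, neurons drop in and out, and different *memory pathways* connect input to output. Their analysis bounds how many pathways an architecture can have. It does not address the periods at which a pathway is open.

Since each neuron is a low-pass element, one might expect these periods to form finitely many intervals. However, $\gamma$ tends to infinity as $t_{in}$ approaches $\omega_c$. A first-layer neuron therefore supplies an unbounded integer to the later layers. We determine exactly what those layers can decide about it. Our contributions are:

- We prove that a set of response rates can be selected by a rational feedforward SNN if and only if it belongs to $\mathcal E^1_*$, the class defined by primitive recursion with linearly bounded values.
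- We show that identical neurons without refractory period select every rudimentary set, including the primes.
- We prove that the number of memory pathways is uncomputable, even when the architecture and all weights but one are fixed.

## 2 RELATED WORK

Frequency selectivity of spiking circuits has been studied through subthreshold filtering (Fang et al., 2025) and transmission delays (Reichenbach & Hudspeth, 2012). For feedforward SNN, Nguyen et al. (2025) count input regions at finite latency. Hundrieser et al. (2025) represent finite, periodic and finite-memory spike train functions by networks that grow with the period or memory length. They also construct logic and memory elements, and our Lemma 1 is of this routine kind. Here one network must serve infinitely many response rates.

Maass (1996) simulates Turing machines with recurrent spiking networks that store numbers as phase differences between oscillators. We borrow this representation and obtain it without feedback connections. Alsmann & Lange (2025) prove that satisfiability is undecidable for state space models. In their reduction the input word spells out a machine run, which non-leaky accumulators check. In ours every neuron leaks, and the input is a single periodic train.

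The class $\mathcal E^1$ is due to Grzegorczyk (1953). Our cascade programs resemble the stack register machines with which Bel'tyukov (1979) described the small Grzegorczyk classes. We know of no earlier exact characterization or undecidability result for the periods transmitted by a feedforward SNN.

## 3 SELECTION THEORY OF FEEDFORWARD SNN

### 3.1 DEFINITIONS AND NOTATIONS

**Definition 1** *Rational Network* A finite acyclic network with one input train, one output neuron, rational weights, and time constants $\tau/d_j$ for positive integers $d_j$. Refractory periods are arbitrary. All synapses have the same delay, and all paths from the input to a given neuron have equal length, as in a layered network.

**Definition 2** *Probe* A designated neuron without refractory period that receives only the input, with weight $G\in(0,1)$. Its response rate is $\gamma=\gamma(t_{in})$ and its cutoff period is $\omega_c$.

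**Definition 3** *Selection* A network *selects* $A\subseteq\mathbb N$ if, for every $t_{in}<\omega_c$, the output neuron fires at least once exactly when $\gamma(t_{in})\in A$.

**Definition 4** *Memory Pathway* The set of neurons that ever fire, taken at a period for which the output fires. This follows the counting by activation states in She et al. (2022).

**Notations** $\mathcal E^1$ is the smallest class of functions on $\mathbb N$ that contains zero, successor, projections and addition, and is closed under composition and bounded recursion. The latter means primitive recursion whose result is bounded by a function already in the class. Every function in $\mathcal E^1$ is linearly bounded. The relations with characteristic function in $\mathcal E^1$ form $\mathcal E^1_*$. A set is *rudimentary* if it is definable from $<,+,\times$ with bounded quantifiers. We write $[M]=\{0,\dots,M-1\}$.

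### 3.2 MODELING OF SPIKING NEURON

We use leaky integrate-and-fire neurons with delta synapses and threshold $1$. The resting, reset and initial potentials are $0$. Number the input spikes by *ticks* $t=1,2,\dots$, discard the common delay at each depth, and put $\beta=e^{-t_{in}/\tau}$. Neuron $j$ computes

$$u_t=\beta^{d_j}v_{t-1}+I_t, \tag{1}$$

where $I_t$ is the weighted sum of its presynaptic spikes at tick $t$. If $u_t\ge1$, it fires and $v_t=0$. Otherwise $v_t=u_t$. With refractory period $r_j$, it stays at $0$ for the $R_j=\lfloor r_j/t_{in}\rfloor$ ticks after a spike.

A neuron is *plain* if $d_j=1$ and $r_j=0$. A plain neuron with weight $1$ is a relay, so path lengths in our constructions can always be equalized.

**Remark** For a probe with leak $\alpha=\beta^d$, summing (1) shows that the cutoff is at $\alpha_c=1-G$ and that

$$\gamma=n\iff G\alpha^n\le\alpha-\alpha_c<G\alpha^{n-1}. \tag{2}$$

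Our constructions place the cutoff at $\beta=1/2$. Write $\beta=1/2+\delta$ with $\delta>0$, and let $\nu$ be the response rate of a plain neuron with weight $1/2$. By (2),

$$\delta=\theta\beta^\nu\quad\text{with}\quad 1/2\le\theta<1. \tag{3}$$

Set $M=\lfloor\nu/8\rfloor+2$ and $N=2M$. "Small $\delta$" means below an absolute constant.

### 3.3 SELECTION THEOREM OF FEEDFORWARD SNN

Lemma 1 supplies finite control. Lemma 2 turns one neuron into a timer whose length grows with $\nu$. Lemmas 3 and 4 use timers as registers and program them. These lemmas give one direction of Theorem 1.

A binary sequence $(x_b)_{b\ge0}$, which may depend on $t_{in}$, is a *block signal* if some neuron fires exactly at the ticks $\ell+4b$ with $x_b=1$, for a fixed latency $\ell$.

**Lemma 1** *Plain neurons compute Boolean functions of spike trains for all $\beta$, and one-tick delays for $\beta>1/2$. For small $\delta$, they compute Boolean functions and delays of block signals, and the state sequence of any two-state automaton driven by block signals.*

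*Proof Sketch.* (Full proof in Appendix A) Gates use currents that leave no residual potential. A bit is stored in the phase of a neuron that fires every second tick.

**Lemma 2** *Fix $\nu\bmod 8$ and let $\delta$ be small. Let block signals encode controls $f_b\in\{0,1\}$, $h_b\in\{0,2\}$ and $e_b\in\{-1,0,1,2\}$, with $f_0=1$. A fixed network produces a block signal, called a timer, that fires at block $0$ and, if it last fired at block $a$, fires at $b>a$ exactly when*

$$f_b=1\quad\text{or}\quad b-a\ge N+e_a+h_b. \tag{4}$$

*It needs one refractory neuron, and none if $e\equiv0$.*

*Proof Sketch.* (Full proof in Appendix A) Once per block, the drive exceeds threshold by a controlled multiple of $\delta$. The neuron fires when the trace of its last reset has decayed below this margin.

**Definition 5** *Cascade Program* A finite list of instructions, repeated forever, on registers $z_0,z_1,\dots$ with values in $[M]$. The read-only registers are $z_0=0$ and the input $z_1=x$. All others start at $0$. The instructions are:

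- *increment:* if $\varphi$, set $z_i:=z_i+1\bmod M$;
- *copy:* if $\varphi$, set $z_i:=z_j$;
- *jump:* if $\varphi$ and $z_i=z_j$, set $z_i:=z_k$;
- *accept:* if $\varphi$, accept $(M,x)$.

Here $\varphi$ is a Boolean combination of equalities between registers. In an instruction that writes $z_i$, the indices $j,k$ and all indices in $\varphi$ must be smaller than $i$.

**Lemma 3** *Consider a non-refractory first-layer neuron with response rate $k$. Assign a cascade program to each value of $(\nu\bmod8,\ k\bmod8)$. A fixed network has a neuron that, for small $\delta$ and $k<8M$, fires at all sufficiently late ticks if the assigned program accepts $(M,\lfloor k/8\rfloor)$, and otherwise never fires. If there are no jumps, all added neurons are plain.*

*Proof Sketch.* (Full proof in Appendix B) A register is the phase of a timer. The controls $h$, $f$ and $e$ implement increments, copies and jumps, respectively.

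**Lemma 4** *(i) For every first-order formula $\psi(x)$ over $([M],<,+,\times)$, some program without jumps accepts $(M,x)$ exactly when $\psi(x)$ holds. (ii) For every $A\in\mathcal E^1_*$, there are a constant $c$ and a program that, whenever $M\ge c(x+1)$, accepts $(M,x)$ exactly when $x\in A$.*

*Proof Sketch.* (Full proof in Appendix C) To apply a function to a register without feedback, earlier registers enumerate the function's table. The register jumps when its own entry appears.

**Theorem 1** *A set $A\subseteq\mathbb N$ is selected by a rational network if and only if $A\in\mathcal E^1_*$. Two time constants and one nonzero refractory period suffice. The output can be made eventually periodic with period $\gamma t_{in}$ when $\gamma\in A$, and silent at all other input periods.*

*Proof Sketch.* (Full proof in Appendix D) For sufficiency, a fast probe makes $M$ a large multiple of $\gamma$. For necessity, we find a period in band $n$ at which each neuron's decisions depend only on its last $O(n)$ nonzero inputs. Given its presynaptic trains, each neuron then has $O(n)$ states and can be simulated by bounded recursion.

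In particular, every selectable set is decidable in space linear in the binary length of $n$, since that holds for the relations of the class $\mathcal E^2\supseteq\mathcal E^1$ (Ritchie, 1963).

### 3.4 NETWORK STRUCTURE AND MEMORY PATHWAYS

The next two results need no heterogeneity.

**Theorem 2** *Every rudimentary set, in particular the set of primes, is selected by a rational network of plain neurons.*

**Theorem 3** *There is a fixed network of plain neurons with one adjustable rational weight $w$ such that it is undecidable, given $w$, whether the network has a memory pathway. This remains true on any fixed range of periods $[T_{min},T_{max}]$ with $T_{min}<\tau\ln2\le T_{max}$.*

*Proof Sketch.* (Full proofs in Appendix E) Both results use programs without jumps. For Theorem 3, the weight encodes the parameter of a Diophantine equation, and the network searches for a solution below $M$.

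**Remark** Listing the neurons in topological order turns each of these networks into one with a single neuron per layer and skip-layer connections, with unused weights set to zero. In that form the skip-layer connections are essential. A plain neuron maps period $T$ to the increasing function $T\gamma(T)$ up to its cutoff, so a simple chain of plain neurons transmits an interval of periods.

## 4 CONCLUSION

The sets of response rates selected by rational feedforward SNN are exactly the $\mathcal E^1_*$ sets. The number of memory pathways is finite for each network, but no algorithm computes it.

These statements concern the noiseless model. The bands shrink exponentially with $\gamma$, and the timers use exact cancellations between weights. Our upper bound assumes reset to rest and equal path lengths. We do not impose the equal outgoing conductances of the mMND networks of She et al. We leave open whether plain neurons alone select all of $\mathcal E^1_*$.

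## A SNN DYNAMICS

**Proof of Lemma 1.** The input train provides the constant $1$. The currents $s_t+s'_t$ and $1-s_t$ compute OR and NOT, and always leave potential $0$.

For $\beta>1/2$, a neuron with constant current $q=4/5$ fires at even ticks. To delay a train $s$, use one neuron for each parity. It receives $1-2s_t$ at ticks of that parity (writes) and $1$ at the others (reads). Inductively, its potential before a write lies in $[0,1)$.

- If $s_t=0$, it fires at the write and at the next read.
- If $s_t=1$, its potential falls into $[-1,0)$. The next read leaves it in $(0,1)$ without a spike.

Thus it is silent at a read tick $t$ exactly when $s_{t-1}=1$, where $s_0=0$. Gates combine the two parities.

For small $\delta$, the constant current $11/20$ gives a spike every fourth tick. This is the constant block signal. Delays equalize latencies, so block signals are closed under Boolean operations and delays. Weighted delayed copies let block signals choose, in each block, a word of four rational currents from any finite list.

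For an automaton, encode the state by the potential $0$ or $q$ at the end of a block. Since $q(1+\beta^2)\ge1$, the words

$$(q,q,q,q),\quad(0,q,q,q),\quad(1,1,1,1),\quad(1,1,1,q)$$

respectively keep the state, flip it, set it to $0$ and set it to $q$. These are all the maps on two states. The neuron fires at the fourth tick exactly when the new state is $0$, and a gate extracts that tick. ∎

**Proof of Lemma 2.** Use a neuron with $d=1$. If $e\equiv0$, let $R=0$. Otherwise give it refractory period $\frac32\tau\ln2$, so that $R=1$. The number $\sigma=4N-\nu\in\{9,\dots,16\}$ is fixed by $\nu\bmod8$. Define

$$\eta_b=2^{3-\sigma}16^{-h_b-2R},\qquad g_b=1+f_b/8,\qquad\kappa_b=\tfrac12\,16^{e_b-2}.$$

Count ticks from the common latency of the controls. Put $y_t=0$ for $t<0$ and

$$(y_{4b},\dots,y_{4b+3})=\Big(\eta_b,\ g_b,\ \kappa_b,\ -\tfrac18(\eta_b+2g_b+4\kappa_b)\Big).$$

Apply the current $I_t=y_t-y_{t-1}/2$, which is available by Lemma 1. Without resets, the potential would be

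$$U_t=y_t+\delta\sum_{i\ge1}\beta^{i-1}y_{t-i}.$$

At $\beta=1/2$, every complete block contributes zero to this sum. Hence, with absolute implied constants,

$$U_t=y_t+O(\delta),\qquad U_{4b+1}=g_b+\delta\eta_b(1+O(\delta)). \tag{5}$$

The first spike is therefore at tick $1$. Suppose the last spike was at $s=4a+1$. For $t>s+R$, up to the next spike,

$$u_t=U_t-\beta^{t-s-R}U_{s+R}.$$

By (5), the subtracted term is positive. At ticks not of the form $4b+1$ we have $y_t\le1/2$, so no spike occurs there. At $t=4b+1$, the subtracted term is

$$S=\lambda\beta^{4(b-a)}16^{e_a-2R}(1+O(\delta)),$$

where $\lambda=g_a$ if $R=0$ and $\lambda=1$ if $R=1$. Since $S\le9/128+O(\delta)$, the neuron fires if $f_b=1$.

If $f_b=0$, it fires exactly when $S\le\delta\eta_b(1+O(\delta))$. Put $j=b-a-N-e_a-h_b$. By (3), this condition is

$$\lambda\beta^{4j}\le8\theta(1+O(\delta)),\qquad 4\le8\theta<8.$$

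For $j\ge0$ the left side is at most $9/8$. For $j\le-1$ it is at least $16-O(\delta)$. This proves (4) for small $\delta$. ∎

## B PROOF OF LEMMA 3

First fix the two residues. After the forced spike at block $0$, all controls are zero unless specified below.

**Clock.** An uncontrolled timer marks *rounds* of $N$ blocks. A timer with $h\equiv2$ has period $N+2$. The two coincide every $N(M+1)$ blocks, and these coincidences mark *frames*.

Pad the program with empty instructions so that its first instruction is empty and its length is a power of two. Allot four frames to each instruction. A binary counter built from two-state automata identifies the current instruction and frame. A latch, which is also a two-state automaton, marks the first round of each frame.

**Registers.** A timer holds $z\in[M]$ when it fires at position $2z$ of each round. Let $s$ be the train of the given first-layer neuron. For $0\le i<8$, delays and gates make $(s_{4b+i})_b$ a block signal. Restricting to even $b$ and latching the first occurrence gives a pulse at block $2\lfloor k/8\rfloor$ and a permanent record of $k\bmod8$. Forcing the timer of $z_1$ with this pulse loads the input during the first empty instruction.

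**Instructions.** In frame 1 of an instruction, latches record which pairs of the relevant timers coincide. This evaluates $\varphi$. If it is true, proceed as follows.

- *Increment.* Set $h=2$ during the first round of frame 2. The spike due at position $2z_i$ occurs two blocks later, and the next one is due after that round.
- *Copy.* During frame 2, set $f=1$ whenever the timer of $z_j$ fires.
- *Jump.* Do nothing if $z_j=z_k$. Otherwise use the following rule during frames 2 and 3. At an even block, set $e=1$ if the timer of $z_j$ fires, and $e=0$ if not. At an odd block, set $e=-1$ if the timer of $z_k$ fired in the preceding block, and $e=2$ if not.
- *Accept.* Set a permanent latch.

In a jump, a register with $z_i\ne z_j$ is unaffected. If $z_i=z_j$, its successive spike positions modulo $N$ are

$$2z_j,\quad 2z_j+1,\quad 2z_j+3,\quad\dots,\quad 2z_k+1,\quad 2z_k.$$

It then stays at $2z_k$, because $z_k\ne z_j$. This takes at most $N+(N+1)+(M-1)(N+2)+(N-1)<2N(M+1)$ blocks. Every instruction is therefore complete before the next begins.

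The controls of a register depend only on clocks, the loading pulse and registers of lower index. Hence the network is acyclic.

**Residues.** Build one copy for each of the 64 residue pairs. Record $\nu\bmod8$ in the same way as $k\bmod8$, which requires no timer. Gate each copy's acceptance signal with the record for its pair, so that incorrect copies contribute nothing. Finally, take the OR of these signals and their delays by one, two and three ticks. ∎

## C PROOF OF LEMMA 4

Call one execution of the instruction list a *pass*. Registers $o_1,o_2,\dots$ hold finitely many base-$M$ digits of the pass number. At the end of each pass, in increasing order of $i$, increment $o_i$ if $o_1=\dots=o_{i-1}=0$.

A *$k$-epoch* is a run of $M^k$ passes starting with $o_1=\dots=o_k=0$. Equality tests recognize its first pass. They also recognize its last pass, using incremented copies of these digits.

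Call a family of functions $F:[M]^r\to[M]$ *programmable at level $k$* if it has a routine, independent of $M$, with two properties:

- It writes only new registers.
- If its arguments equal $\bar x$ whenever it runs during a $k$-epoch, then its result is $F(\bar x)$ after its last run in that epoch, whatever the new registers held initially.

Level $k$ implies level $k+1$. Constants, projections and Boolean combinations of equalities have level $0$.

**Composition.** Let the inner and outer functions have level $k$. In each pass, run the inner routines, and run the outer routine on buffer registers. At the end of the last pass of each $k$-epoch, copy the inner results into the buffers. Within a $(k+1)$-epoch, the buffers are correct from the second $k$-epoch on. The composition therefore has level $k+1$. Numbering the registers in the order inner, buffer, outer respects Definition 5.

**Order.** In each pass, set $z:=1$ if $o_1=y$, and then set $z:=0$ if $o_1=x$. At the end of a 1-epoch, $z=1$ exactly when $x<y$.

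**Counting.** Let a relation $E(\bar x,p_1,\dots,p_s)$ have level $k$, and evaluate it at $p_i=o_{k+i}$. Initialize a counter at the start of each $(k+s)$-epoch. Increment it at the end of each $k$-epoch in which $E$ holds. A second register, cleared at the start, records whether an increment has produced $0$.

Counting $p<y$ from initial value $x$ gives addition with overflow detection. Counting pairs with $p_1<x$ and $p_2<y$ gives multiplication with overflow detection. Counting also gives quantifiers, so every first-order relation is programmable. Accepting on a true result in the last pass of an epoch proves (i).

Copying $o_{k+1}$ in place of incrementing finds a witness. Hence all functions with first-order graphs are programmable as well. These include $B=\lfloor M/2\rfloor$, truncation at $B-1$, and definitions by cases.

**Recursion.** Suppose $F(\bar x,0)=F_0(\bar x)$ and $F(\bar x,i+1)=F_1(\bar x,i,F(\bar x,i))$, where $F_0,F_1$ are programmable with values below $B$. To compute $F(\bar x,y)$, define

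$$\Phi_i(p)=\begin{cases}F_0(\bar x)&i=0,\\F_1(\bar x,i-1,p)&1\le i\le y,\\p&i>y,\end{cases}\qquad \Psi(i,p)=\begin{cases}\Phi_i(p)+B&p<B,\\p-B&p\ge B.\end{cases}$$

Let $\Psi$ have level $k$, and evaluate it at $i=o_{k+2}$ and $p=o_{k+1}$. Set $z:=0$ at the start of each $(k+2)$-epoch. At the end of each $k$-epoch, execute the jump "if $z=p$, set $z:=\Psi(i,p)$".

Consider one increasing sweep of $p$, starting with $z=a<B$. At $p=a$, the register jumps ahead to $\Phi_i(a)+B$. When $p$ reaches that value, the register jumps back to $\Phi_i(a)<B$, which the sweep has already passed. Each sweep thus applies $\Phi_i$ exactly once, and $F$ has level $k+2$.

We now claim that each $f\in\mathcal E^1$ agrees with a programmable function whenever $M\ge c_f(1+\max\bar x)$, for some constant $c_f$. This follows by induction on the definition of $f$. The initial functions have first-order graphs. In a composition or bounded recursion, all intermediate values on the true computation are linearly bounded in the arguments. For large $c_f$, the inductive hypotheses therefore apply to them, and truncating $F_0,F_1$ at $B-1$ changes none of them. Taking $f$ to be the characteristic function of $A$ proves (ii). ∎

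## D PROOF OF THEOREM 1

### D.1 Sufficiency

Let $A\in\mathcal E^1_*$. Apply Lemma 4(ii) to the eight sets $\{x:8x+\rho\in A\}$, with a common integer constant $c\ge1$. Take a probe with $d=2c$ and $G=1-2^{-d}$. Its cutoff is at $\beta=1/2$.

Since $\beta^d-2^{-d}$ is comparable to $\delta$, (2) and (3) give $\nu=d\gamma+O(1)$ as $\gamma\to\infty$. Thus for all $\gamma\ge n_0$, with $n_0$ a suitable constant, $\delta$ is small and $M\ge c(\lfloor\gamma/8\rfloor+1)$. Lemma 3 with $k=\gamma$ provides a neuron $D$ that decides whether $\gamma\in A$ in this range.

It remains to treat the other periods. The probe fires exactly at the multiples of $\gamma$. At a probe spike with $t\ge2n_0$, the preceding $n_0-1$ ticks reveal whether $\gamma<n_0$, and if so its value. Let the output fire only at such probe spikes. It follows a finite table when $\gamma<n_0$, and follows $D$ otherwise.

This *final mask* uses only gates and tick delays, so it is correct for all $\beta>1/2$. For $\beta\le1/2$ the probe is silent, and hence so is the output.

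### D.2 Necessity

Let a rational network select $A$, and number its neurons $1,\dots,m$ topologically. Finite changes preserve membership in $\mathcal E^1_*$, so we consider only large $n$. On these bands all $R_j$ are constant, and $\beta\le\bar\beta$ for a fixed rational $\bar\beta<1$. Put $R=\max R_j$. Let $W$ be the least power of two with $W\ge Cn$, where the integer $C$ is chosen in Step 5.

**Step 1: an explicit interval in band $n$.** Fix rationals $1<\xi_-<\xi_+<1/\alpha_c$. If $\alpha=\alpha_c+\xi G\alpha_c^n$, then $(\alpha/\alpha_c)^n\to1$ uniformly for bounded $\xi$. Hence, for large $n$, (2) holds for all $\xi$ in a fixed neighborhood of $[\xi_-,\xi_+]$.

Let $\alpha_\pm$ correspond to $\xi_\pm$. Let $\beta_\pm$ be the sum of the first $n^2$ terms of the binomial series for $(1-(1-\alpha_\pm))^{1/d}$. The error is $O(G^{n^2})$. Therefore $J_0=[\beta_-,\beta_+]$ lies in band $n$, has rational endpoints, and has length at least $2^{-c_0n}$ for a constant $c_0$ independent of $C$.

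**Step 2: truncated neurons.** Call a tick *live* for a neuron if $I_t\ne0$. Spikes occur only at live ticks. If neuron $j$ last fired at $s$ and $t>s+R_j$, then

$$u_t-1=-1+\sum_{s+R_j<i\le t}I_i\beta^{d_j(t-i)}. \tag{6}$$

Before the first spike, the sum runs over all $i\le t$.

The *truncated* neuron keeps a state $z\in\{0,\dots,W\}$, initially $W$. This state counts the live ticks since its last spike, capped at $W$. At a live tick it acts as follows.

- If $z<W$, it recovers $s$ from $z$ and its input history. Unless it is refractory, it forms the polynomial $F$ in (6).
- If $z=W$, it forms $F$ from the terms of the most recent $W-R$ live ticks, or all live ticks if there are fewer. These all lie after its last refractory period.

It fires when it forms $F$ and $F(\beta)\ge0$.

The currents take finitely many values. Hence all nonzero coefficients in (6) have absolute values between fixed positive rationals $c_1$ and $c_2$. If $F$ is not the zero polynomial, write $F=\beta^k\tilde F$ with $\tilde F(0)\ne0$. Call the decision *safe* if $F$ is the zero polynomial or

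$$|\tilde F(\beta)|>\epsilon:=\frac{c_2\,\bar\beta^{\,W-R-1}}{1-\bar\beta}.$$

If any terms were omitted, then $F$ contains the term of the second most recent live tick. So $F$ is nonzero, and $k$ is at most the exponent of that term. The omitted terms have distinct exponents, each at least $k+W-R-1$, and their sum has absolute value at most $\beta^k\epsilon$. By induction over neurons and ticks, if all decisions are safe, the truncated and true networks have the same spikes.

**Step 3: a polynomial horizon.** Suppose the truncated neurons before $j$ are jointly $p$-periodic from tick $h$, with $h,p\le H_{j-1}$. Initially $H_0=1$.

If neuron $j$ has no live tick from $h$ on, it makes no further decisions. Otherwise each period contains a live tick. From tick $h+(W+1)p$ on, its polynomial and next state then depend only on $(t\bmod p,z)$. This pair repeats within a further $(W+1)p$ ticks.

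We may therefore take $H_j=(2W+3)H_{j-1}$. With $H=(2W+3)^m$, every decision that ever occurs, including any decision of the output to fire, already occurs by tick $2H$.

**Step 4: small values of the polynomials.** We use a standard argument for power series with bounded coefficients. Fix $\bar\beta<r<r'<1$ and put $L=c_2/(1-r')$. Each $\tilde F$ is bounded by $L$ on the complex disk of radius $r'$, and $|\tilde F(0)|\ge c_1$. By Jensen's formula, it has at most a constant number $K\ge1$ of zeros in the disk of radius $r$.

Divide $\tilde F$ by the Blaschke product of its zeros in that open disk. The quotient $V$ is zero-free there, with $|V|\le L$ and $|V(0)|\ge c_1$. Harnack's inequality for $\log(L/|V|)$ bounds $|V|$ below on $[0,\bar\beta]$ by a positive constant. The Blaschke factor of a zero $\zeta$ has modulus at least $|\beta-\zeta|/2$. Consequently,

$$|\tilde F(\beta)|\ge c_3\ell^K \tag{7}$$

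whenever $0<\ell\le1$ and $\beta\in[0,\bar\beta]$ is at distance at least $\ell$ from these zeros. The constants $K$ and $c_3>0$ do not depend on $C$ or $n$.

**Step 5: a safe grid point.** Put $Q=6KH(W+1)+1$, and choose $C$ so that $\bar\beta^C<2^{-c_0K}$. Since $Q$ is polynomial in $n$, for large $n$ we have

$$c_3\left(2^{-c_0n}Q^{-m}\right)^K>\epsilon. \tag{8}$$

Suppose that, throughout an interval $J_{j-1}$, the truncated neurons before $j$ have constant spike trains and safe decisions up to tick $2H$. On this interval, neuron $j$ can form at most $2H(W+1)$ polynomials up to that tick, one for each pair $(t,z)$.

Split $J_{j-1}$ into $Q$ equal closed intervals, of length $\ell$. Each zero from Step 4 is at distance less than $\ell$ from at most three of them. Some part $J_j$ is therefore at distance at least $\ell$ from all these zeros. By (7) and (8), the decisions of neuron $j$ are safe and constant on $J_j$.

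After $m$ stages, the left endpoint of $J_m$ is a grid point

$$\beta^{(i)}=\beta_-+i(\beta_+-\beta_-)/Q^m,\qquad 0\le i<Q^m,$$

at which all decisions are safe. Together with Steps 1–3, this gives:

> $(*)$ $n\in A$ if and only if, for some $i<Q^m$, the truncated network at $\beta^{(i)}$ makes only safe decisions up to tick $2H$ and its output fires by that tick.

**Step 6: condition $(*)$ is in $\mathcal E^1_*$.** The function $n\mapsto W$ is in $\mathcal E^1$. Represent polynomially bounded numbers by fixed-length tuples of base-$W$ digits. We need two closure properties, both allowing parameters.

*(a) If an automaton with at most $W+1$ states has a time-dependent transition function in $\mathcal E^1$, then its state after $t<W^c$ steps is in $\mathcal E^1$.*

Treat the starting state and the higher time digits as parameters. Bounded recursion on $y\le W$ gives the effect of $y$ consecutive aligned runs of $W^k$ steps from the effect of one such run. Taking $y=W$ gives a run of $W^{k+1}$ steps. Induct on $k$, then compose along the digits of $t$.

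*(b) If the bits of a string of length $W^c$ form an $\mathcal E^1_*$ relation, so do the bits of its image under a DLOGTIME-uniform $\mathrm{TC}^0$ function.*

This circuit class equals first-order logic with order, the bit predicate and majority quantifiers (Barrington et al., 1990). Order and the bit predicate on tuples are in $\mathcal E^1_*$, since $W$ is a power of two. The digits of a running count are obtained from (a), lowest first, each driven by the carries of the preceding digits. This gives ordinary and majority quantifiers, proving (b).

Iterated addition and multiplication of binary integers are in DLOGTIME-uniform $\mathrm{TC}^0$ (Hesse et al., 2002). Take as input $n,i,t,z$ and the spike trains of the neurons before $j$ up to tick $2H$, padded to a fixed power of $W$. Uniform $\mathrm{TC}^0$ circuits can count live ticks, form $F$, compute the rational $\beta^{(i)}$, and perform the sign and safety tests exactly.

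Induct on $j$. By (b), the transition function and safety test of neuron $j$ are in $\mathcal E^1$. By (a), so are its state and its spikes, as functions of $(n,i,t)$. The quantifiers in $(*)$ are covered by (b). Hence $A\in\mathcal E^1_*$. ∎

## E MEMORY PATHWAYS IN HOMOGENEOUS SNN

In both proofs, the probe is a plain neuron with weight $1/2$. Thus $\gamma=\nu=8(M-2)+\rho$, where $\rho=\nu\bmod8$.

**Proof of Theorem 2.** Evaluating a bounded formula at $\nu$ involves only numbers below $M^c$, for a constant $c$. Addition and multiplication of such numbers, written as $c$-tuples of base-$M$ digits, are first-order definable in $([M],<,+,\times)$ uniformly in $M$ (see Schweikardt, 2005). For each $\rho$ and all large $M$, membership of $\nu$ is therefore expressed by a fixed first-order sentence. Apply Lemma 4(i), Lemma 3 and the final mask of Appendix D.1. No jumps occur, so all neurons are plain. ∎

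**Proof of Theorem 3.** Fix a recursively enumerable, undecidable set $S$. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1970), there are polynomials $P,P'$ with natural coefficients such that $x\in S$ exactly when $P(x,\bar y)=P'(x,\bar y)$ has a solution in natural numbers. Let $\psi(x)$ state that $3x<M$ and that there is a solution whose evaluation stays within $[M]$. This is a first-order formula.

Add a plain first-layer neuron with adjustable weight $w$ and response rate $k$. Apply Lemmas 4(i) and 3 to $\psi$. Use the final mask to silence the output unless $\nu\ge n_0$, where $n_0\ge96$ is a constant large enough that $\delta$ is small and $\beta\le0.7$. Only $w$ remains to be chosen. Given $x$, put

$$w=\frac1{2-2^{-8x-3}}.$$

For $\beta>1/2$ we have $k\le8x+4$. Since $w>1/2$, we also have $k\le\nu$. The loaded value $x'=\lfloor k/8\rfloor$ thus satisfies $x'\le x$ and $x'<M$.

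We claim that $\nu\ge n_0$ and $3x'<M$ imply $x'=x$. These conditions give $k\le\nu/3+13$, so (3) yields $\delta\le2^{-\nu/2}\le2^{-k-3}$. The neuron fires at tick $k$, hence

$$2-2^{-8x-3}\le\sum_{i<k}\beta^i\le2-2^{1-k}+\Big(\frac1{1-\beta}-2\Big)\le2-2^{1-k}+8\delta\le2-2^{-k}.$$

Therefore $k\ge8x+3$, which proves the claim.

If the output fires at some period, then $\nu\ge n_0$ and $\psi(x')$ holds. By the claim, $x=x'\in S$.

Conversely, let $x\in S$. For every period sufficiently close to $\tau\ln2$ from below, $\nu\ge n_0$, and $M$ exceeds $3x$ and all values in the evaluation of a fixed solution. Then $x'=x$ and the output fires.

The network therefore has a memory pathway exactly when $x\in S$. ∎
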